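# The attainable accuracy of multi-shift CGLS for complex shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rounding error analysis of the multi-shift CGLS method of van den Eshof and Sleijpen for real rectangular matrices and complex shifts τ with θ = |arg τ| < π. It applies after k steps in precision ε, provided that k²ε is small compared with the reciprocal condition number of the shifted least squares problem and with the earlier relative residuals of the unshifted iteration. In the closed right half-plane the error is, apart from the contribution of the recursively computed residual, within a factor O(k²) of the perturbation bound. For θ > π/2 an amplification factor with exponent 1 − sin θ appears. It can reduce the attainable accuracy from ε to about $\varepsilon^{\sin\theta}$. We show that this exponent cannot be improved in our rounding model. On every ray in the left half-plane, some shift loses a fixed fraction of the digits in IEEE arithmetic on a well-conditioned problem.

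## 1 Introduction

Let $\mathbf A$ be a real matrix, not necessarily square or of full rank, and let $\mathbf b$ be a real vector. We consider the family of systems

$$(\mathbf A^T\mathbf A+\tau\mathbf I)\mathbf x^\tau=\mathbf A^T\mathbf b,\qquad \theta\equiv|\arg\tau|<\pi, \tag{1.1}$$

with θ = 0 if τ = 0. Positive shifts occur in Tikhonov regularization, and complex shifts occur when a matrix function is evaluated by contour integration. The Krylov subspaces do not depend on τ, so a single iteration can serve the whole family.

Van den Eshof and Sleijpen [5] proposed to generate the basis with CGLS [10] and to solve the projected systems with a quotient–difference recurrence. Building on the analyses of the residual gap by Greenbaum [8] and by Björck, Elfving and Strakoš [1], they argued that this method attains

$$\|\mathbf b-\mathbf A\mathbf x_k\|\le\varepsilon\,\mathcal O(1)\,\|\mathbf A\|\|\mathbf x\|. \tag{1.2}$$

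Their argument concerns τ = 0 and square nonsingular $\mathbf A$. It uses identities from exact arithmetic and takes the projected system to be solved exactly. The journal version [6] gives a partial roundoff analysis, again for real shifts.

The finite precision theory of the three-term Lanczos method [15, 7, 2] can be applied to complex shifts [3]. For (1.1), however, it starts from perturbations of size $\varepsilon\|\mathbf A\|^2$, which are too large to give (1.2). The convergence of CG with complex shifts in exact arithmetic is studied in [14]. It is also known that the unshifted system may converge before the shifted ones, which motivates seed switching; see, e.g., [9]. We know of no earlier result on how the attainable accuracy depends on the argument of the shift.

We show that this dependence is governed by

$$s\equiv\begin{cases}1,&\theta\le\pi/2,\\ \sin\theta,&\pi/2<\theta<\pi.\end{cases}$$

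Theorem 1 includes all rounding errors and assumes no orthogonality of the computed vectors. Under the two smallness conditions (2.6), it extends (1.2), with $\mathcal O(1)$ of order k², to the closed right half-plane. For the remaining shifts it gives the same bound multiplied by an explicit factor with exponent 1 − s. Theorem 2 shows that both the half-plane and the exponent are optimal. As in [5], the subject is attainable accuracy, and we do not bound the number of steps.

Section 2 describes the method and states the upper bound. Section 3 treats the errors made in the unshifted iteration, and Section 4 those made in the shifted recurrences. The lower bounds are in Section 5.

## 2 The multi-shift CGLS method

Starting from $\mathbf z_0=\mathbf b$ and $\mathbf p_0=\mathbf r_0=\mathbf A^T\mathbf z_0$, CGLS computes

$$\mathbf c_j=\mathbf A\mathbf p_j,\quad \mathbf z_{j+1}=\mathbf z_j-\alpha_j\mathbf c_j,\quad \mathbf r_{j+1}=\mathbf A^T\mathbf z_{j+1},\quad \mathbf p_{j+1}=\mathbf r_{j+1}+\beta_j\mathbf p_j, \tag{2.1}$$

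where $\phi_j=\|\mathbf r_j\|^2$, $\alpha_j=\phi_j/\|\mathbf c_j\|^2$ and $\beta_j=\phi_{j+1}/\phi_j$. For each shift, the method of [5] adds the recurrences

$$d_j=t_j+\alpha_j^{-1},\quad l_j=-\frac{\sqrt{\beta_j}}{\alpha_jd_j},\quad t_{j+1}=\tau-l_j\sqrt{\beta_j}\,t_j,\quad \xi_{j+1}=-l_j\xi_j, \tag{2.2}$$

$$\mathbf x^\tau_{j+1}=\mathbf x^\tau_j+\frac{\xi_j}{d_j}\mathbf p^\tau_j,\qquad \mathbf p^\tau_{j+1}=\frac{\mathbf r_{j+1}}{\sqrt{\phi_{j+1}}}-l_j\mathbf p^\tau_j. \tag{2.3}$$

We start with $t_0=\tau$, $\xi_0=\sqrt{\phi_0}$, $\mathbf x_0^\tau=\mathbf 0$ and $\mathbf p_0^\tau=\mathbf r_0/\sqrt{\phi_0}$. In exact arithmetic $|\xi_j|$ is then the residual norm of $\mathbf x_j^\tau$ in (1.1). From now on these symbols denote computed quantities, while $\mathbf x^\tau$ remains the exact solution.

Our rounding model is the following.

- A product of $\mathbf A$ or $\mathbf A^T$ with $\mathbf v$ has an error of norm at most $\varepsilon\|\mathbf A\|\|\mathbf v\|$.
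- An update $a\mathbf v+a'\mathbf v'$ has an error of norm at most $\varepsilon(|a|\|\mathbf v\|+|a'|\|\mathbf v'\|)$.
- Squared norms and scalar operations have relative errors at most ε.

Real operands give real results. In the absence of underflow and overflow, floating point arithmetic satisfies this model with ε a dimension-dependent multiple of the unit roundoff [11, Chapter 3].

Put $\sigma=\min_{\|\mathbf v\|=1}\|\mathbf A\mathbf v\|$ and

$$\mu^2=\sigma^2+|\tau|,\qquad \nu^2=\|\mathbf A\|^2+|\tau|,\qquad \kappa=\nu/\mu,$$

$$\|\mathbf v\|_\tau^2=\|\mathbf A\mathbf v\|^2+|\tau|\|\mathbf v\|^2,\qquad R=\|\mathbf x^\tau\|+\|\mathbf b-\mathbf A\mathbf x^\tau\|/\mu .$$

We assume μ > 0. Note that $\mu\|\mathbf v\|\le\|\mathbf v\|_\tau\le\nu\|\mathbf v\|$ and $\|\mathbf b\|\le\nu R$. In Sections 2–4 the constants in ≲, ≍ and O(·) depend only on θ, and are uniform for θ bounded away from π. The dependence comes from the inequality

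$$|G+\tau F|\ge\cos(\theta/2)\,(G+|\tau|F)\qquad(F,G\ge0). \tag{2.4}$$

Together with the singular value decomposition it gives

$$\|(\mathbf A^T\mathbf A+\tau\mathbf I)^{-1}(\mathbf A^T\mathbf f+\mathbf g)\|_\tau\lesssim\|\mathbf f\|+\|\mathbf g\|/\mu. \tag{2.5}$$

Hence relative perturbations of size ε in $\mathbf A$ and $\mathbf b$ change $\mathbf x^\tau$, to first order, by $O(\varepsilon\nu R)$ in this norm. This perturbation bound is our benchmark.

**Theorem 1.** *There is a constant $c_0\in(0,1)$, depending only on θ, with the following property. Suppose that k ≥ 1 steps of (2.1) have been carried out, with $\mathbf r_j,\mathbf c_j\ne\mathbf 0$ for j < k. Put*

$$\rho=\min_{j<k}\frac{\|\mathbf r_j\|}{\|\mathbf z_j\|},\qquad \Lambda=\Big(1+\frac{k|\tau|}{\rho^2}\Big)^{(1-s)/2},$$

*and assume that*

$$k^2\varepsilon\kappa\le c_0,\qquad k^2\varepsilon\|\mathbf A\|\le c_0\rho. \tag{2.6}$$

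*Then $d_j\neq0$ for j < k, and*

$$\|\mathbf x_k^\tau-\mathbf x^\tau\|_\tau\lesssim|\xi_k|/\mu+k^2\varepsilon\,\Lambda\,\nu R. \tag{2.7}$$

*If, moreover, $\|\mathbf r_k\|\le\vartheta\|\mathbf A\|\|\mathbf z_k\|$ with $\vartheta\le1/\kappa$, then*

$$|\xi_k|/\mu\lesssim\vartheta\,\Lambda\,\nu R. \tag{2.8}$$

For Re τ ≥ 0 we have Λ = 1 and the constants are absolute. For the other shifts, Λ can be bounded in advance in two common situations.

**Corollary.**

*(a) Let $\mathbf A$ be square and nonsingular with $k^2\varepsilon\|\mathbf A\|/\sigma\le c_0/2$. Then (2.6) holds and $\Lambda\le(1+4k|\tau|/\sigma^2)^{(1-s)/2}$.*

*(b) Let $\mathbf A$ be arbitrary, let $|\tau|\le\|\mathbf A\|^2$, and let k ≥ 1 be the first index with $\|\mathbf r_k\|\le\vartheta\|\mathbf A\|\|\mathbf z_k\|$. If $k^2\varepsilon/c_0\le\vartheta\le1/\kappa$, then*

$$\|\mathbf x_k^\tau-\mathbf x^\tau\|_\tau\lesssim k^{(1-s)/2}\,\vartheta^{\,s}\,\nu R .$$

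*Proof.* In (a) we have $\kappa\le\|\mathbf A\|/\sigma$ and $\rho\ge\sigma-\varepsilon\|\mathbf A\|\ge\sigma/2$. In (b) we have $\rho>\vartheta\|\mathbf A\|$, so (2.6) holds and $\Lambda\le(2k/\vartheta^2)^{(1-s)/2}$. Now combine (2.7) and (2.8). ∎

For τ = 0, part (a) gives $\|\mathbf b-\mathbf A\mathbf x_k\|\lesssim|\xi_k|/\sigma+k^2\varepsilon\|\mathbf A\|\|\mathbf x\|$, a rigorous form of (1.2). We have not tried to optimize the power of k.

In Sections 3 and 4 we assume (2.6) with $c_0$ sufficiently small.

## 3 The effect of errors in the unshifted iteration

For j < k put

$$m_j=1/\phi_j,\qquad h_j=\alpha_j\phi_j,\qquad \mathbf q_j=m_j\mathbf p_j,\qquad M_j=\sum_{i\le j}m_i,$$

with $\mathbf q_{-1}=\mathbf 0$ and $M_{-1}=0$. For j ≤ k put

$$H_j=\sum_{j\le i<k}h_i,\qquad N_j=H_j+\|\mathbf z_k\|^2 .$$

The computed vectors satisfy

$$\mathbf q_j=\mathbf q_{j-1}+m_j\mathbf r_j+\mathbf f^q_j,\quad \mathbf z_{j+1}=\mathbf z_j-h_j\mathbf A\mathbf q_j+\mathbf f_j^z,\quad \mathbf r_j=\mathbf A^T\mathbf z_j+\mathbf f^r_j, \tag{3.1}$$

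where

$$\|\mathbf f_j^q\|\lesssim\varepsilon(\|\mathbf q_{j-1}\|+\sqrt{m_j}),\quad \|\mathbf f^z_j\|\lesssim\varepsilon(\|\mathbf z_j\|+\|\mathbf A\|h_j\|\mathbf q_j\|),\quad \|\mathbf f_j^r\|\le\varepsilon\|\mathbf A\|\|\mathbf z_j\|.$$

Both $m_j\|\mathbf r_j\|^2$ and $h_j\|m_j\mathbf c_j\|^2$ equal 1 + O(ε). For arbitrary scalars $v_i$, summation by parts gives

$$\sum_{i<j}m_iv_i\mathbf r_i=\sum_{i<j}(v_i-v_{i+1})\mathbf q_i+v_j\mathbf q_{j-1}-\sum_{i<j}v_i\mathbf f^q_i. \tag{3.2}$$

We first establish the relations that survive rounding. As in the work of Strakoš and Tichý on CG [17], they rest on orthogonality between consecutive vectors only. Put $\delta=\sqrt k\,\varepsilon\|\mathbf A\|/\rho$. Then $k\delta\le c_0$, and ε ≤ 2δ because $\rho\le2\|\mathbf A\|$.

**Lemma 1.** *Let $\eta_j=\mathbf z_j^T\mathbf A\mathbf q_{j-1}$. For j ≤ k,*

$$|\eta_j|\lesssim k\delta,\qquad \|\mathbf z_j\|^2=(1+O(k\delta))N_j .$$

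*For j < k,*

$$\|\mathbf q_j\|^2\lesssim M_j,\qquad h_j\|\mathbf A\mathbf q_j\|^2\lesssim1,\qquad M_jN_j\lesssim k/\rho^2,\qquad \sigma^2m_jH_j\lesssim1 .$$

*Proof.* Fix j < k. Assume inductively that $|\eta_j|\le1/10$, that $\|\mathbf q_{j-1}\|^2\le2M_{j-1}$, and that $\|\mathbf z_j\|\le2\|\mathbf z_i\|$ for i ≤ j. Then $\|\mathbf q_j\|\lesssim\sqrt{M_j}$ and

$$M_j\|\mathbf z_j\|^2\le4\sum_{i\le j}m_i\|\mathbf z_i\|^2\lesssim k/\rho^2 .$$

Thus $\varepsilon\|\mathbf A\|\|\mathbf z_j\|\sqrt{M_j}\lesssim\delta$, and (3.1) gives

$$\mathbf r_j^T\mathbf q_{j-1}=\eta_j+O(\delta),\quad \mathbf z_j^T\mathbf A\mathbf q_j=1+\eta_j+O(\delta),\quad \|m_j\mathbf c_j-\mathbf A\mathbf q_j\|\lesssim\delta/\|\mathbf z_j\|.$$

Consequently $\mathbf z_j^T(m_j\mathbf c_j)\ge1/2$, which implies $\sqrt{h_j}\lesssim\|\mathbf z_j\|$. It follows that $h_j\|\mathbf A\mathbf q_j\|^2=1+O(\delta)$. In particular $1\lesssim\sqrt{h_j}\|\mathbf A\|\|\mathbf q_j\|$, so both terms in the bound for $\mathbf f_j^z$ are $O(\delta\sqrt{h_j})$.

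Let $\mathbf P$ be either the identity or the orthogonal projector onto the range of $\mathbf A$. Substitution in (3.1) yields

$$\begin{aligned}
\eta_{j+1}&=\eta_j+O(\delta),\\
\|\mathbf q_j\|^2&=(1+O(\delta))\|\mathbf q_{j-1}\|^2+(1+2\eta_j+O(\delta))\,m_j,\\
\|\mathbf P\mathbf z_{j+1}\|^2&=(1+O(\delta))\|\mathbf P\mathbf z_j\|^2-(1+2\eta_j+O(\delta))\,h_j .
\end{aligned}$$

Since $\eta_0=0$ and $k\delta\le c_0$, these relations for the indices up to j give $|\eta_{j+1}|\lesssim k\delta$ and reproduce the induction hypotheses at j + 1.

Summing the last relation backwards gives

$$\|\mathbf P\mathbf z_j\|^2=(1+O(k\delta))(H_j+\|\mathbf P\mathbf z_k\|^2).$$

With $\mathbf P=\mathbf I$ this proves the claims involving $N_j$. With the projector it gives $\sigma^2H_j\lesssim\|\mathbf A^T\mathbf z_j\|^2\le4\|\mathbf r_j\|^2$, where we used $\varepsilon\|\mathbf A\|\le\rho$. ∎

The next lemma connects the computed coefficients with the exact solution. It follows the distance from an auxiliary sequence to a fixed point, as in the potential arguments of Karimi and Vavasis [12]. Let $B=C_1\mu R$, with $C_1$ a sufficiently large absolute constant. We call an index j ≤ k *early* if $N_j>B^2$, and *late* otherwise. The early indices form an initial segment.

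**Lemma 2.** *The sum of $m_jN_j^2$ over the early j < k is at most $2R^2$. In particular, $M_jN_j^2\le2R^2$ for these j. If k is early, then $N_k\le2R\|\mathbf r_k\|$.*

*Proof.* Let $\mathbf v=\operatorname{Re}\mathbf x^\tau$, so that $\|\mathbf v\|\le R$ and $\|\mathbf b-\mathbf A\mathbf v\|\le\mu R$. Define $\mathbf v_j=\mathbf v-\sum_{i<j}m_iN_i\mathbf r_i$. Suppose that j is early and that

$$\|\mathbf v_j\|^2+\tfrac12\sum_{i<j}m_iN_i^2\le R^2, \tag{3.3}$$

which is true for j = 0. Since $N_i$ decreases, $M_iN_i^2\le2R^2$ for i < j. By (3.2) and (3.1),

$$\mathbf A\mathbf v_j=\mathbf z_j-N_j\mathbf A\mathbf q_{j-1}-(\mathbf b-\mathbf A\mathbf v)+\sum_{i<j}(N_i\mathbf A\mathbf f_i^q-\mathbf f_i^z).$$

The last sum has norm $\lesssim k\varepsilon(\|\mathbf b\|+\|\mathbf A\|R)\lesssim\mu R$. Also $|\mathbf v_j^T\mathbf f_j^r|\lesssim\|\mathbf z_j\|\mu R$. By Lemma 1 and the choice of $C_1$,

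$$\mathbf r_j^T\mathbf v_j=\|\mathbf z_j\|^2-N_j\eta_j+O(\|\mathbf z_j\|\mu R)\ge\tfrac78N_j .$$

For j = k this proves the last claim. For j < k it gives

$$\|\mathbf v_{j+1}\|^2\le\|\mathbf v_j\|^2-\big(\tfrac74-m_j\|\mathbf r_j\|^2\big)m_jN_j^2\le\|\mathbf v_j\|^2-\tfrac12m_jN_j^2,$$

so (3.3) holds for j + 1. ∎

We now turn to the projected system. Let $D=\operatorname{diag}(m_0,\dots,m_{k-1})$, and let K be the real symmetric tridiagonal matrix with

$$v^*Kv=\sum_{j<k}|v_j-v_{j+1}|^2/h_j,\qquad v_k\equiv0 .$$

Up to the rounding of the $\beta_j$, the positive definite matrix $D^{-1/2}KD^{-1/2}$ is the Lanczos matrix of [5]. Let y be the exact solution of $(K+\tau D)y=e_0$, where $e_0$ is the first unit vector. Equivalently,

$$y_j-y_{j+1}=h_jw_j,\qquad w_{j-1}-w_j=\tau m_jy_j,\qquad w_{-1}=1,\quad y_k=0. \tag{3.4}$$

Put $Y^2=\sum_jm_j|y_j|^2$.

The numbers $y_j$ and $w_j$ are the weights with which the rounding errors enter the solution. For τ ≥ 0 both sequences are nonnegative and nonincreasing. In the left half-plane they can grow, and the following lemma limits this growth.

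**Lemma 3.** *For arbitrary positive $m_j,h_j$ and all j < k,*

$$|w_j|\le2\max\big\{1,\;(|\tau|Y\sqrt{M_j})^{1-s}\big\}, \tag{3.5}$$

$$M_j|y_j|^2\lesssim Y^{1+s}\big(H_j\sqrt{M_j}+|\tau|M_jH_jY\big)^{1-s}. \tag{3.6}$$

*Proof.* Powers with exponent zero are read as 1. Put $F_j=\sum_{i\ge j}m_i|y_i|^2$ and $G_j=\sum_{i\ge j}h_i|w_i|^2$, both sums ending at k − 1. Summing (3.4) backwards gives

$$w_{j-1}\bar y_j=G_j+\tau F_j,\qquad w_j\bar y_j=G_j+\tau F_{j+1}. \tag{3.7}$$

For F, G > 0 and X = |τ|F we have

$$F\frac{\partial}{\partial F}\log\big(|G+\tau F|^{2s}F^{1-s}\big)=\frac{(1+s)X^2+2GX\cos\theta+(1-s)G^2}{|G+\tau F|^2}.$$

The numerator is nonnegative. This is clear for θ ≤ π/2, and for θ > π/2 it is a perfect square because $\cos^2\theta=1-s^2$. Hence $|G+\tau F|^{2s}F^{1-s}$ is nondecreasing in F ≥ 0. Interchanging the roles of X and G shows that $|G+\tau F|^{2s}G^{1-s}$ is nondecreasing in G ≥ 0.

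To prove (3.5), define for $m\in[M_{i-1},M_i]$

$$w(m)=w_{i-1}-\tau(m-M_{i-1})y_i,\qquad F(m)=F_i-(m-M_{i-1})|y_i|^2 .$$

On this interval $|w(m)||y_i|=|G_i+\tau F(m)|$, and both functions are constant if $y_i=0$. Therefore the continuous function $|w(m)|^{2s}F(m)^{1-s}$ is nonincreasing. Its value at m = 0 is $Y^{2(1-s)}$.

Suppose $|w_j|=2W>2$, and choose $m\le M_j$ with |w(m)| = W. By Cauchy–Schwarz,

$$W\le|w(m)-w_j|\le|\tau|\sqrt{M_jF(m)} .$$

Hence

$$W^2\le W^{2s}\big(|\tau|^2M_jF(m)\big)^{1-s}\le\big(|\tau|^2M_jY^2\big)^{1-s},$$

which proves (3.5).

For (3.6), note that (3.7) gives $|w_i||y_i|=|G_i+\tau F_{i+1}|$ and $|w_i||y_{i+1}|=|G_{i+1}+\tau F_{i+1}|$. Thus $|y_i|^{2s}G_i^{1-s}$ is nonincreasing in i; the case $w_i=0$ is trivial. Moreover, $|y_j|^2\le H_jG_j$ by Cauchy–Schwarz, and $G_i\lesssim|y_i||w_{i-1}|$ by (2.4). For every i ≤ j we obtain

$$|y_j|^2\le H_j^{1-s}|y_j|^{2s}G_j^{1-s}\le H_j^{1-s}|y_i|^{2s}G_i^{1-s}\lesssim H_j^{1-s}|y_i|^{1+s}|w_{i-1}|^{1-s}.$$

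Choose i ≤ j with $|y_i|$ minimal. Then $|y_i|\le Y/\sqrt{M_j}$, and (3.4) gives $|w_{i-1}|\le1+|\tau|Y\sqrt{M_j}$. Substitution proves (3.6). ∎

The exponent has a counterpart in semigroup theory. The matrix $-D^{-1}K$ generates a symmetric submarkovian semigroup, and Liskevich and Perelmuter [13] showed that such semigroups are analytic on $L^p$ with angle $\arccos|1-2/p|$. The limiting ray for the resolvent then satisfies $\sin\theta=|1-2/p|$. Lemma 3 is a pointwise estimate on that ray, and its proof does not use their theorem.

**Lemma 4.** *We have*

$$Y\lesssim\sqrt k\,R,\qquad \sqrt{|\tau|}\,Y\lesssim\mu R, \tag{3.8}$$

$$|y_j|\sqrt{M_j}\lesssim\sqrt k\,\Lambda R\qquad(j<k), \tag{3.9}$$

$$|w_i|\sqrt{N_j}\lesssim\Lambda\max\{\sqrt{N_j},\mu R\}\qquad(0\le j\le k,\ -1\le i\le\min\{j,k-1\}). \tag{3.10}$$

*Proof.* Diagonalizing $D^{-1/2}KD^{-1/2}$ and using (2.4) shows that Y is at most a constant times its value for the shift |τ|. For (3.8) we may therefore work with the solution of (3.4) for that shift, keeping R and B unchanged.

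The matrix K + |τ|D is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. It follows that $0\le w_j\le1$ and $0\le y_j\le H_j\le N_j$. By Lemma 2 the early indices contribute at most $2R^2$ to $Y^2$. If J < k is the first late index, then (3.7) and Lemma 1 give

$$|\tau|F_J\le w_{J-1}y_J\le B^2,\qquad \sigma^2F_J\le B^2\sum_{j\ge J}\sigma^2m_jH_j\lesssim kB^2 .$$

This proves (3.8).

Return to the shift τ and put $\Pi=1+k|\tau|/\rho^2$, so that $\Lambda^2=\Pi^{1-s}$. By Lemma 1, $|\tau|M_jN_j\lesssim\Pi$ and $\sigma^2M_jH_j\lesssim k$. For early j we have $H_j\sqrt{M_j}\le\sqrt2R$, and for late j we have

$$H_j\sqrt{M_j}\le B\sqrt{M_jH_j}\lesssim R\sqrt{k+\Pi}.$$

The bracket in (3.6) is therefore $O(\sqrt k\,\Pi R)$, which gives (3.9).

Finally, (3.10) is trivial for i = −1. For i ≥ 0, (3.5) gives

$$|w_i|\sqrt{N_j}\le2\sqrt{N_j}+2N_j^{s/2}\big(\sqrt{|\tau|}\,Y\big)^{1-s}\big(|\tau|M_iN_i\big)^{(1-s)/2},$$

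and (3.8) completes the proof. ∎

**Proposition 5.** *The vector $\tilde{\mathbf x}=\sum_{j<k}m_jy_j\mathbf r_j$ satisfies*

$$\|\tilde{\mathbf x}-\mathbf x^\tau\|_\tau\lesssim|w_{k-1}|\|\mathbf r_k\|/\mu+k^{3/2}\varepsilon\Lambda\nu R .$$

*If $\|\mathbf r_k\|\le\vartheta\|\mathbf A\|\|\mathbf z_k\|$ and $\vartheta\le1/\kappa$, then the first term on the right is $O(\vartheta\Lambda\nu R)$.*

*Proof.* From (3.2), (3.1), (3.4) and a second summation by parts,

$$\mathbf b-\mathbf A\tilde{\mathbf x}=\tau\sum_{j<k}m_jy_j\mathbf z_j+w_{k-1}\mathbf z_k+\mathbf f,\qquad \mathbf f=\sum_{j<k}(y_j\mathbf A\mathbf f^q_j-w_j\mathbf f_j^z).$$

With $\mathbf g=\tau\sum_{j<k}m_jy_j\mathbf f_j^r$, multiplication by $\mathbf A^T$ gives

$$(\mathbf A^T\mathbf A+\tau\mathbf I)(\mathbf x^\tau-\tilde{\mathbf x})=w_{k-1}(\mathbf r_k-\mathbf f^r_k)+\mathbf A^T\mathbf f-\mathbf g. \tag{3.11}$$

We have $h_j|w_j|\le|y_j|+|y_{j+1}|$ and $\sqrt{N_j}\lesssim\|\mathbf b\|\le\nu R$. Hence Lemma 4 gives

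$$\|\mathbf f\|\lesssim\varepsilon\sum_{j<k}\big(|w_j|\sqrt{N_j}+\|\mathbf A\||y_j|\sqrt{M_j}\big)\lesssim k^{3/2}\varepsilon\Lambda\nu R .$$

Next, $\|\mathbf g\|\lesssim\varepsilon\|\mathbf A\|\sum_j|\tau|m_j|y_j|\sqrt{N_j}$. Since $\tau m_jy_j=w_{j-1}-w_j$, each late term of this sum is $O(\Lambda\mu R)$ by (3.10). By Lemma 2 and (3.8), the early terms together are at most

$$\frac{|\tau|}{B}\sum_{j\text{ early}}m_j|y_j|N_j\le\frac{\sqrt2\,|\tau|YR}{B}\lesssim\mu R .$$

Thus $\|\mathbf g\|/\mu\lesssim k\varepsilon\Lambda\nu R$.

If k is late, (3.10) gives $|w_{k-1}|\|\mathbf f_k^r\|/\mu\lesssim\varepsilon\Lambda\nu R$. If k is early, Lemma 2 gives $\|\mathbf z_k\|\le N_k/B\lesssim\|\mathbf r_k\|/\mu$, so that $\|\mathbf f_k^r\|\lesssim\|\mathbf r_k\|$. Applying (2.5) to (3.11) proves the first assertion.

Under the additional assumption, $\|\mathbf r_k\|\le\mu\|\mathbf z_k\|$. Then $\|\mathbf z_k\|\lesssim\mu R$, by definition if k is late and by Lemma 2 if k is early. Now (3.10) gives $|w_{k-1}|\|\mathbf r_k\|\lesssim\vartheta\|\mathbf A\|\Lambda\mu R$. ∎

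## 4 The effect of errors in the shifted recurrences

Theorem 1 follows from Proposition 5 and the next result.

**Proposition 6.** *We have $d_j\ne0$ for j < k, and*

$$|\xi_k|\asymp|w_{k-1}|\|\mathbf r_k\|,\qquad \|\mathbf x_k^\tau-\tilde{\mathbf x}\|_\tau\lesssim k^2\varepsilon\nu R .$$

*Proof.* As in the analysis of Dhillon and Parlett [4], we interpret the errors in (2.2) as relative perturbations of the data. Here these perturbations are complex.

*The scalar recurrences.* Let $\tilde\alpha_j$ be the reciprocal of the computed $\alpha_j^{-1}$. Define $U_0=1$ and $U_{j+1}=(1+\tilde\alpha_jt_j)U_j$. As long as these numbers are nonzero,

$$d_j=(1+O(\varepsilon))\frac{U_{j+1}}{\tilde\alpha_jU_j},\quad l_j=-(1+O(\varepsilon))\frac{\sqrt{\beta_j}\,U_j}{U_{j+1}},\quad \xi_j=(1+O(k\varepsilon))\frac{\sqrt{\phi_j}}{U_j}, \tag{4.1}$$

and

$$t_{j+1}=(1+\epsilon_{j+1})\tau+\tilde\beta_jt_jU_j/U_{j+1},$$

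where $|\epsilon_{j+1}|\le\varepsilon$ and $\tilde\beta_j=(1+O(\varepsilon))\phi_{j+1}/\phi_j$. Put $\epsilon_0=0$ and, for indices below k,

$$\tilde m_0=m_0,\quad \tilde m_{j+1}=\tilde m_j/\tilde\beta_j,\quad \hat m_j=(1+\epsilon_j)\tilde m_j,\quad \hat h_j=\tilde\alpha_j/\tilde m_j,\quad W_j=\tilde m_jt_jU_j .$$

Then $\hat m_j/m_j$ and $\hat h_j/h_j$ equal 1 + O(kε). With $W_{-1}=0$ we have exactly

$$W_j=W_{j-1}+\tau\hat m_jU_j,\qquad U_{j+1}=U_j+\hat h_jW_j. \tag{4.2}$$

Let S = K + τD, and let $\hat S$ be the same matrix formed from $\hat m_j$ and $\hat h_j$. Put E = K + |τ|D, $\|v\|_E^2=v^*Ev$ and $\|v\|_D^2=v^*Dv$. By (2.4), and by Cauchy–Schwarz applied to the sums defining K and D,

$$\|E^{1/2}S^{-1}E^{1/2}\|\lesssim1,\qquad \|E^{-1/2}(\hat S-S)E^{-1/2}\|\lesssim k\varepsilon. \tag{4.3}$$

The same bounds hold for each leading block as soon as its entries are defined, so these blocks of $\hat S$ are nonsingular. If $U_i$ were the first of the $U_j$ to vanish, with i ≤ k, then by (4.2) the vector $(U_0,\dots,U_{i-1})$ would be a null vector of the block of order i. Hence no $U_i$ vanishes, and $d_j\ne0$ for j < k.

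Put $\omega_j=\hat h_j/(U_jU_{j+1})$ and $\Omega_{j,i}=\omega_j+\dots+\omega_{i-1}$. Substitution of (4.2) shows that the perturbed system (3.4) of order i has the solution

$$\hat y^{(i)}_j=U_j\Omega_{j,i},\qquad \hat w^{(i)}_j=U_{j+1}^{-1}-W_j\Omega_{j+1,i}.$$

In particular $\hat w^{(k)}_{k-1}=1/U_k$. By Cramer's rule, $w_{k-1}=(h_0\cdots h_{k-1}\det S)^{-1}$, and likewise for the perturbed system. By (4.3), $\det\hat S/\det S=1+O(k^2\varepsilon)$. Thus $1/U_k=(1+O(k^2\varepsilon))w_{k-1}$, and (4.1) proves the claim on $\xi_k$.

*The perturbed coefficients.* Every $v\in\mathbb C^k$ satisfies $|v_j|\le\sqrt{H_j}\|v\|_E$. With Lemma 1 this gives

$$\mu\|v\|_D\lesssim\sqrt k\,\|v\|_E,\qquad \Big\|\sum_{j<k}m_jv_j\mathbf r_j\Big\|_\tau\lesssim\sqrt k\,\|v\|_E. \tag{4.4}$$

For the second bound, note that the sum has Euclidean norm $O(\sqrt k\|v\|_D)$. By (3.2), its image under $\mathbf A$ has norm at most a constant times

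$$\sum_j\frac{|v_j-v_{j+1}|}{\sqrt{h_j}}+\varepsilon\|\mathbf A\|\sum_j\sqrt{H_jM_j}\,\|v\|_E\lesssim(\sqrt k+k\delta)\|v\|_E .$$

From $\|y\|_E^2\lesssim|y^*Sy|=|y_0|\le\sqrt{H_0}\|y\|_E$ we get $\|y\|_E\lesssim\nu R$. Hence $\|\hat y^{(k)}-y\|_E\lesssim k\varepsilon\nu R$ by (4.3). Now (4.4), (3.8) and (2.6) give

$$\Big\|\sum_{j<k}m_j\hat y_j^{(k)}\mathbf r_j-\tilde{\mathbf x}\Big\|_\tau\lesssim k^{3/2}\varepsilon\nu R,\qquad \|\hat y^{(i)}\|_D\lesssim\sqrt k\,R\quad(i\le k). \tag{4.5}$$

For i < k we used that (2.6) remains true when k is replaced by i.

*The vector recurrences.* Put $\tilde{\mathbf p}_j=\xi_j\tilde m_jU_j^2\,\mathbf p_j^\tau$ and $\tilde{\mathbf p}_{-1}=\mathbf 0$. By (4.1), the computed form of (2.3) is

$$\tilde{\mathbf p}_j=\tilde{\mathbf p}_{j-1}+m_jU_j\mathbf r_j+\mathbf f_j^p,\qquad \mathbf x_{j+1}^\tau=\mathbf x_j^\tau+\omega_j\tilde{\mathbf p}_j+\mathbf f_j^x,$$

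with

$$\|\mathbf f_j^p\|\lesssim\varepsilon\big(k\sqrt{m_j}|U_j|+\|\tilde{\mathbf p}_{j-1}\|\big),\qquad \|\mathbf f_j^x\|\lesssim\varepsilon\big(\|\mathbf x_j^\tau\|+|\omega_j|\|\tilde{\mathbf p}_j\|\big).$$

No factor k accompanies $\tilde{\mathbf p}_{j-1}$, because its coefficient is $(1+O(\varepsilon))\,l_{j-1}^2U_j^2/(\tilde\beta_{j-1}U_{j-1}^2)=1+O(\varepsilon)$.

It follows that $\|\tilde{\mathbf p}_j\|\lesssim\sum_{n\le j}\sqrt{m_n}|U_n|$ and that, for i ≤ k,

$$\mathbf x_i^\tau=\sum_{j<i}m_j\hat y_j^{(i)}\mathbf r_j+\sum_{j<i}\big(\Omega_{j,i}\mathbf f_j^p+\mathbf f_j^x\big). \tag{4.6}$$

For n ≤ j < i we have $U_n\Omega_{j,i}=\hat y_n^{(i)}-\hat y_n^{(j)}$, where $\hat y_j^{(j)}=0$. By (4.5) and Cauchy–Schwarz, each of

$$|\Omega_{j,i}|\|\tilde{\mathbf p}_{j-1}\|,\qquad |\omega_j|\|\tilde{\mathbf p}_j\|,\qquad \sum_{j<i}\sqrt{m_j}\,|\hat y_j^{(i)}|$$

is therefore O(kR). So the first sum in (4.6) is O(kR), and the second is $O(k^2\varepsilon R+\varepsilon\sum_{j<i}\|\mathbf x_j^\tau\|)$. Taking the maximum over i shows that $\|\mathbf x_i^\tau\|\lesssim kR$. The second sum is then $O(k^2\varepsilon R)$ in the Euclidean norm, and $O(k^2\varepsilon\nu R)$ in the norm $\|\cdot\|_\tau$. Together with (4.5), this proves the proposition, and hence Theorem 1. ∎

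## 5 Examples of lost accuracy

We now show that the exponents in both parts of the Corollary are optimal. Each example has a single rounding error in (2.1). It removes a component that is negligible for the unshifted problem but not for the shifted one. Exactly traceable floating point runs are used for other questions about CG in [16].

We write $\kappa(\mathbf A)=\|\mathbf A\|/\sigma$. In this section constants may depend on τ and on the parameter γ, but not on u or J.

**Theorem 2.** *Let π/2 < θ < π and sin θ < s′ < 1. There are a shift τ with arg τ = θ and |τ| ≤ 1, and a number γ ∈ [1/2, 1), such that (i) and (ii) hold for every u ∈ (0, 1). In both cases ν, 1/μ and R are bounded, and the run of (2.1) obeys the rounding model with ε = u and ends with $\mathbf r_k=\mathbf 0$.*

*(i) For every J ≥ 1 with $\gamma^J\ge u/2$, there are a square nonsingular problem with $\kappa(\mathbf A)\asymp\gamma^{-J}$ and a run of k = J + 1 steps with*

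$$\min_{j\le k}\|\mathbf x_j^\tau-\mathbf x^\tau\|\gtrsim u\,\kappa(\mathbf A)^{1-s'} .$$

*(ii) There are a rectangular problem with $\kappa(\mathbf A)\lesssim1$ and a run of $k\lesssim\log(2/u)$ steps with*

$$\min_{j\le k}\|\mathbf x_j^\tau-\mathbf x^\tau\|\gtrsim u^{s'} .$$

*Furthermore, for every θ ∈ (π/2, π), statement (ii) holds with γ = 1/2, some τ of argument θ and some exponent s′ < 1. That run is the one produced by binary floating point arithmetic with unit roundoff u and rounding to nearest, if sums are accumulated in order of increasing index and no underflow occurs.*

*Proof.* Number coordinates from zero, and put $\gamma'=u/(2\gamma^{J-1})\le\gamma$. In both examples the first J columns of $\mathbf A$ are

$$\mathbf a_0=\mathbf e_0,\qquad \mathbf a_i=\mathbf e_i-\gamma\mathbf e_{i-1}\quad(1\le i<J).$$

For (i), $\mathbf A$ has order J + 2 and

$$\mathbf a_J=\mathbf e_J-\gamma'\mathbf e_{J-1},\quad \mathbf a_{J+1}=\gamma^J\mathbf e_{J+1}-\gamma\mathbf e_{J-1},\quad \mathbf b=(1,\gamma,\dots,\gamma^{J-1},u/2,1)^T .$$

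For (ii), take the largest J with $\gamma^J\ge u/2$. The matrix has size (J + 3) × (J + 1), and

$$\mathbf a_J=\mathbf e_J-\gamma'\mathbf e_{J-1}+\mathbf e_{J+1}+\mathbf e_{J+2},\quad \mathbf b=(1,\gamma,\dots,\gamma^{J-1},u/2,1,-1)^T .$$

A unit bidiagonal matrix with off-diagonal entries of modulus at most γ has its singular values in [1 − γ, 1 + γ]. This gives $\kappa(\mathbf A)\lesssim1$ in (ii). In (i), dividing the last row by $\gamma^J$ leaves a matrix with bounded norm and bounded inverse, so $\kappa(\mathbf A)\asymp\gamma^{-J}$. In both cases $\mathbf A^T\mathbf b=\mathbf e_0$ and $\|\mathbf x^\tau\|\le1/|\operatorname{Im}\tau|$, so ν, 1/μ and R are bounded.

*The runs.* In exact arithmetic we have, for j < J,

$$\mathbf r_j=\gamma^j\mathbf e_j,\qquad \mathbf p_j=\sum_{i\le j}\gamma^{2j-i}\mathbf e_i,\qquad \mathbf c_j=\gamma^j\mathbf e_j,\qquad \alpha_j=1 .$$

Thus step j sets entry j of $\mathbf z_j$ to zero.

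In (i), let the update that produces $\mathbf z_J$ lose the entry u/2. This is admissible because $\|\mathbf z_{J-1}\|\ge1$. Continuing exactly gives $\mathbf r_J=\gamma^J\mathbf e_{J+1}$, $\mathbf c_J=\gamma^{2J}\mathbf e_{J+1}$ and $\mathbf z_{J+1}=\mathbf 0$.

In (ii), entry J of $\mathbf r_J$ is evaluated as (u/2 + 1) − 1. Let the first addition be rounded to 1. Then $\mathbf r_J=\mathbf 0$.

In both runs, entry J of every $\mathbf r_j$ is zero. The same is then true of every $\mathbf x_j^\tau$, whether (2.2)–(2.3) are evaluated exactly or in floating point. All errors are therefore at least $|x_J|$, where $x_i$ denotes entry i of $\mathbf x^\tau$.

*The lost component.* Let $v_i$ be entry i of $\mathbf A\mathbf x^\tau$. Equation (1.1) gives $v_0+\tau x_0=1$ and, for 1 ≤ i < J,

$$\begin{pmatrix}x_{i-1}\\v_{i-1}\end{pmatrix}=\frac1\gamma\begin{pmatrix}\gamma^2+\tau&1\\ \tau&1\end{pmatrix}\begin{pmatrix}x_i\\v_i\end{pmatrix}.$$

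This transfer matrix has determinant one and a nonreal trace. Its eigenvalues are thus $\lambda^{\pm1}$, with |λ| > 1 and

$$\lambda+\lambda^{-1}=(1+\gamma^2+\tau)/\gamma. \tag{5.1}$$

Hence $1\lesssim|\lambda|^J(|x_{J-1}|+|v_{J-1}|)$.

The remaining equations of (1.1) are $(1+\tau)x_J=\gamma'v_{J-1}$ and $(\gamma^{2J}+\tau)x_{J+1}=\gamma v_{J-1}$ in (i), and $(3+\tau)x_J=\gamma'v_{J-1}$ in (ii). Together with row J − 1 of $\mathbf A$ they give $|x_{J-1}|\lesssim|v_{J-1}|$ and $|x_J|\asymp\gamma'|v_{J-1}|$. Writing $|\lambda|=\gamma^{-s_0}$, we conclude that

$$|x_J|\gtrsim\gamma'|\lambda|^{-J}\asymp u\,\gamma^{-J(1-s_0)} .$$

Both (i) and (ii) follow if $s_0\le s'$.

*The choice of the shift.* Take $\gamma=e^{-h}$ and $\tau=-2h^2\cos\theta\,e^{\mathrm i\theta}$, and let h ↓ 0. Then $\lambda=e^\zeta$ with ζ → 0 and Re ζ > 0, and (5.1) reads $\cosh\zeta=\cosh h+\tau/(2\gamma)$. Therefore

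$$\zeta^2/h^2\to1-2\cos\theta\,e^{\mathrm i\theta}=-e^{2\mathrm i\theta},\qquad s_0=\operatorname{Re}\zeta/h\to\sin\theta .$$

A sufficiently small fixed h gives $s_0\le s'$.

*Binary arithmetic.* For γ = 1/2 and u a power of two, all nonzero data and stored quantities in run (ii) of (2.1) are signed powers of two. Every operation is exact except u/2 + 1, which rounds to 1. Near τ = 0, (5.1) gives

$$|\lambda|=2+\tfrac83\operatorname{Re}\tau+O(|\tau|^2).$$

So $s_0=\log_2|\lambda|<1$ for all small τ on any ray with θ > π/2. ∎

As an illustration, take γ = 1/2 and τ = −1/2 + i/4. Then λ = 1 + i and $s_0=1/2$. In double precision, example (ii) is a 57 × 55 matrix with condition number below 5. The method stops after 54 steps and reports a zero residual, yet no iterate has more than about half of the available digits correct.
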